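# The Length of Multiple Recursions for Nearly Minimal Residual Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known classes of large matrices with short conjugate gradient recursions consist essentially of low rank modifications of matrices with spectrum on a line or a circle. We show that much more is possible when the inner product is replaced by a fixed *non-Hermitian* form within $\varepsilon$ of the Euclidean one. The residuals are then within a factor $(1-\varepsilon^2)^{-1/2}$ of those of GMRES, at every step and for every right-hand side.

Fix $\varepsilon\in(0,1)$, and let $A$ be a nonsingular normal $N\times N$ matrix with distinct eigenvalues. We determine the length of the shortest multiple recursion for such a method up to a factor $O(\log^2N)$, in terms of rational approximation of $\bar z$ on the spectrum. The length is $O(\log N)$ for polynomially separated eigenvalues on a fixed analytic curve. This is sharp on an ellipse, where Hermitian forms within $\varepsilon$ of the Euclidean one need length at least of order $\sqrt N$. The length is always $O(N^{2/3}\log N)$, and it is at least of order $N^{2/3}$ on a square lattice. We also give bounds for nonnormal matrices with distinct eigenvalues.

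These are existence theorems in exact arithmetic. The form is built from the eigendecomposition of $A$, and its cost is not counted.

## 1 Introduction

### 1.1 Motivation

An orthogonal residual method for a nonsingular $N\times N$ system $Ax=b$ is specified by a matrix $B$, through the form $[x,y]=\langle x,By\rangle$. Its iterates and residuals satisfy

$$x_k\in x_0+\mathcal K_k(r_0,A),\qquad [r_k,y]=0\quad\forall y\in A\,\mathcal K_k(r_0,A).\tag{1}$$

We call this method $\mathrm{OR}(B,A)$. The choice $B=I$ gives GMRES, and a Hermitian positive definite $B$ gives a conjugate gradient method. The basic question is when (1) can be carried out with a few stored vectors.

Faber and Manteuffel answered this for a single recursion, first for Hermitian $B$ [8] and then for definite $B$ [9]; see also Joubert and Young [12]. Unless the minimal polynomial has low degree, the adjoint of $A$ must be a polynomial of low degree in $A$. Gragg [10] and Jagels and Reichel [11] showed that coupled recursions also handle unitary and shifted unitary matrices. Barth and Manteuffel [2, 3] found the general mechanism: it suffices that the adjoint be a rational function of $A$ of low degree, plus a matrix of low rank. Further algorithms for this class appear in [4, 5].

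Rational functions of degree greater than one have so far contributed little. If $f$ has degree $n\ge2$, the equation $\bar z=f(z)$ has at most $n^2+1$ solutions [2], and in fact at most $5n-5$ [13, 14]. Lines and circles are thus the only curves on which it holds exactly. Yet it holds with exponentially small error on every analytic curve.

We show that such an error can be removed *exactly*, by a small non-Hermitian change in $B$ together with the low rank term of Barth and Manteuffel. Let $s_\varepsilon(A)$ be the length of the shortest multiple recursion for $\mathrm{OR}(B,A)$ among all $B$ with $\|B-I\|\le\varepsilon$. One $B$ must serve all right-hand sides. For normal $A$ with distinct eigenvalues, Theorem 4.1 determines $s_\varepsilon(A)$ from the spectrum up to logarithmic factors, provided $\varepsilon$ is bounded away from $1$. For these matrices and fixed $\varepsilon$ we obtain the following.

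| Eigenvalues | $s_\varepsilon(A)$ |
|---|---|
| on a fixed analytic curve, gaps at least $N^{-O(1)}$ | $O(\log N)$ |
| equispaced in parameter on the ellipse of Section 6 | $\Theta(\log N)$, but $\Omega(\sqrt N)$ if $B=B^*$ is required |
| arbitrary | $O(N^{2/3}\log N)$ |
| a square lattice | $\Omega(N^{2/3})$ |

As in [2, 8, 9], we count the vectors in the recursion and treat the form as given. We do not claim that $B$ can be found or applied cheaply.

Section 2 reduces the length of a recursion to a rank condition. Section 3 treats general matrices with distinct eigenvalues and applies the result to curves. Section 4 gives the characterization for normal matrices, and Section 5 finds their worst case. Section 6 uses the ellipse to separate Hermitian from non-Hermitian forms.

### 1.2 Notation

Throughout, $N\ge2$, $0<\varepsilon<1$, and $A$ is nonsingular with $N$ distinct eigenvalues $\lambda_1,\dots,\lambda_N$.

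| | |
|---|---|
| $\langle x,y\rangle$ | $y^*x$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, Frobenius norm |
| $A^\dagger$ | $B^{-1}A^*B$, so that $[Ax,y]=[x,A^\dagger y]$ |
| $\mathcal K_k(v,A)$ | $\mathrm{sp}\{v,\dots,A^{k-1}v\}$, and $\{0\}$ for $k\le0$ |
| $d(v,A)$ | largest dimension of a Krylov subspace generated by $v$ |
| $\deg f$ | $\max(\deg P,\deg Q)$, for $f=P/Q$ in lowest terms |
| $\mathrm{gap}(A)$ | smallest distance between two eigenvalues |
| $\mathrm{cond}(V)$ | condition number of an eigenvector matrix $V$ of $A$ |
| $c$, $C$ | positive constants, absolute unless stated otherwise |

## 2 Orthogonal residual methods and multiple recursions

### 2.1 Nearly minimal residuals

Assume $\|B-I\|\le\varepsilon$. Any $B$ with positive definite Hermitian part can be scaled to satisfy this for some $\varepsilon<1$. Since $|[x,x]|\ge(1-\varepsilon)\|x\|^2$, the form is nondegenerate on every subspace, and (1) determines $x_k$.

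**Lemma 2.1.** *If $r_k^G$ is the GMRES residual, then $\|r_k\|\le(1-\varepsilon^2)^{-1/2}\|r_k^G\|$ for all $k$ and $r_0$.*

*Proof.* The vector $w=r_k-r_k^G$ lies in $A\mathcal K_k(r_0,A)$, so it is orthogonal to $r_k^G$. Thus $0=[r_k,w]=\|w\|^2+\langle r_k,(B-I)w\rangle$, which gives $\|w\|\le\varepsilon\|r_k\|$. Now use $\|r_k\|^2=\|r_k^G\|^2+\|w\|^2$. ∎

Put $v=Ar_0$ and $\mathcal K_k=\mathcal K_k(v,A)$. For $k<d(v,A)$, let $v_k$ be the unique vector in $A^kv+\mathcal K_k$ with $[v_k,\mathcal K_k]=0$. With direction vectors $p_k=A^{-1}v_k$, the method is

$$x_{k+1}=x_k+\alpha_kp_k,\qquad r_{k+1}=r_k-\alpha_kv_k,\qquad \alpha_k=[r_k,v_k]/[v_k,v_k].$$

### 2.2 The length of a recursion

**Definition 2.1.** $\mathrm{OR}(B,A)$ has a *multiple recursion of length $s$* if for every $v$ there are subspaces $\mathcal W_k$ of dimension at most $s$, with $\mathcal W_{-1}=\{0\}$, such that

$$\mathcal W_k\subset\mathcal W_{k-1}+\mathrm{sp}\{v_k\},\qquad v_{k+1}\in Av_k+\mathcal W_k,\qquad 0\le k\le d(v,A)-2.\tag{2}$$

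The least such $s$ is $s(B,A)$, and $s_\varepsilon(A)=\min\{s(B,A):\|B-I\|\le\varepsilon\}$.

The Lanczos recursion has length 2, and Gragg's has length 1. An $(\ell,m)$ recursion of [2] that does not break down has length at most $\ell+m+1$. Since $p_{k+1}\in v_k+A^{-1}\mathcal W_k$, the iterates need $2s+O(1)$ stored vectors and one product with $A$ per step. Always $1\le s(B,A)\le N$, the first inequality because $[Av,v]$ does not vanish identically.

Define

$$\beta(B,A)=\min_{P,\;Q\ne0}\Big\{\max(\deg P,\deg Q)+\mathrm{rank}\big(A^*B\,Q(A)-B\,P(A)\big)\Big\}.\tag{3}$$

The eigenvalues are simple, so cancelling a common factor of degree $k$ raises the rank by at most $k$. We may therefore take $P$ and $Q$ coprime.

**Lemma 2.2.** $s(B,A)\le\beta(B,A)+1$ *and* $\beta(B,A)\le7s(B,A)$.

The first inequality adapts the sufficient condition of [2, 3] to non-Hermitian $B$. The second uses a standard argument on locally linearly dependent operators [7].

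*Proof.* Let $T=A^\dagger Q(A)-P(A)$ have rank $\kappa$, with $Q\ne0$ and both degrees at most $n$. For $k\le d(v,A)-2$ set

$$\mathcal Y_k=\{Q(A)u:u\in\mathcal K_{k-n},\ Tu=0\},\qquad \mathcal W_k=\{w\in\mathcal K_{k+1}:[w,\mathcal Y_k]=0\}.$$

Both $\mathcal Y_k$ and $A^\dagger\mathcal Y_k$ lie in $\mathcal K_k$. Hence $[v_{k+1}-Av_k,\mathcal Y_k]=0$, that is, $v_{k+1}-Av_k\in\mathcal W_k$. Since $Q(A)$ is injective on $\mathcal K_{k-n}$, we have $\dim\mathcal Y_k\ge k-n-\kappa$, so $\dim\mathcal W_k\le n+\kappa+1$. Finally, write $w\in\mathcal W_k$ as $w'+\alpha v_k$ with $w'\in\mathcal K_k$. As $\mathcal Y_{k-1}\subset\mathcal Y_k\subset\mathcal K_k$, we get $w'\in\mathcal W_{k-1}$. This proves (2).

Conversely, let $s=s(B,A)$ and $j=s+2$. If $j\ge N$, use $\beta\le N$. Otherwise let $v$ be cyclic, and let $\Pi$ project onto $\mathcal K_j$ along

$$\mathcal Z=\mathrm{sp}\{v_j,\dots,v_{N-1}\}=\{x:[x,\mathcal K_j]=0\}.$$

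By (2), $\Pi Av_k\in\mathcal W_{j-1}$ for $j\le k\le N-2$. So $\Pi A$ has rank at most $s+1$ on $\mathcal Z$. Its kernel there is $\{x:[x,\mathcal K_j+A^\dagger\mathcal K_j]=0\}$. Therefore

$$\dim(\mathcal K_j+A^\dagger\mathcal K_j)\le j+s+1=2j-1.$$

Let $\mathcal S$ be the space of operators $A^\dagger Q(A)-P(A)$ with both degrees less than $j$. Then $\mathcal Sv=\mathcal K_j+A^\dagger\mathcal K_j$. Cyclic vectors are dense, so some cyclic $v$ maximizes $\dim\mathcal Sv$ over all vectors. The pairs $(P,Q)$ form a space of dimension $2j$, so a nonzero pair gives an operator $T$ with $Tv=0$. Here $Q\neq0$, because $v$ is cyclic.

Let $T_1v,\dots,T_\rho v$ be a basis of $\mathcal Sv$, with $T_i\in\mathcal S$. If some $Tx$ were outside $\mathcal Sv$, the vectors $T_i(v+tx)$ and $T(v+tx)=tTx$ would be independent for small $t\ne0$. This contradicts maximality. Thus $\mathrm{rank}\,T\le2j-1$, and $\beta\le3s+4\le7s$. ∎

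## 3 General matrices and analytic curves

### 3.1 Removing a small error

Let $J_\eta(A)$ be the least value of $\deg f+\mathrm{rank}\,F$ such that $f$ is rational, has no pole at an eigenvalue, and satisfies

$$\|A^*-f(A)-F\|\le\eta .$$

**Theorem 3.1.** *Let $A$ have distinct eigenvalues, and put*

$$\eta=\frac{\varepsilon\,\mathrm{gap}(A)}{4N\,\mathrm{cond}(V)^2},\qquad \eta'=\frac{3\varepsilon\|A\|}{1-\varepsilon}.$$

*Then $J_{\eta'}(A)/14\le s_\varepsilon(A)\le J_\eta(A)+2$.*

*Proof.* For the upper bound we make a rank one correction, as in pole placement. Write $f(A)+F=A^*+E$ with $\|E\|\le\eta$. Write $A^*=SDS^{-1}$, where $S=V^{-*}$ and $D=\mathrm{diag}(\bar\lambda_j)$, and let $E'=S^{-1}ES$. Define an affine map $\Phi$ on matrices by

$$\Phi(Z)_{ij}=\frac{Y_{ij}-Y_{jj}}{\bar\lambda_i-\bar\lambda_j}\quad(i\ne j),\qquad \Phi(Z)_{jj}=0,\qquad Y=(I+Z)E'.$$

In the Frobenius norm, $\Phi$ has Lipschitz constant at most

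$$\theta=\frac{2\sqrt N\,\|E'\|}{\mathrm{gap}(A)}\le\frac{\varepsilon}{2\sqrt N\,\mathrm{cond}(V)}<\frac12,$$

and $\|\Phi(0)\|_F\le\theta\sqrt N$. So it has a fixed point $Z$ with $\|Z\|_F\le\varepsilon/\mathrm{cond}(V)$.

Every entry in column $j$ of $D(I+Z)-(I+Z)(D+E')$ equals $-Y_{jj}$, so this matrix has rank at most one. Hence $B=S(I+Z)S^{-1}$ satisfies $\|B-I\|\le\varepsilon$ and

$$\mathrm{rank}\big(A^*B-Bf(A)\big)\le\mathrm{rank}\,F+1.$$

Lemma 2.2 gives the upper bound.

For the lower bound, take an optimal $B$, and take $P,Q$ attaining (3) with degree $n$ and rank $\kappa$. Let $\Pi$ be the spectral projector for the at most $n$ eigenvalues that are zeros of $Q$. For small $t\ne0$, the function $f_t=P/(Q+t)$ has no pole at an eigenvalue. As $t\to0$, the matrix $(A^\dagger-f_t(A))(I-\Pi)$ tends to a matrix of rank at most $\kappa$. Also

$$\|A^\dagger-A^*\|=\big\|B^{-1}\big(A^*(B-I)-(B-I)A^*\big)\big\|\le\frac{2\varepsilon\|A\|}{1-\varepsilon}.$$

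Thus $J_{\eta'}(A)\le2n+\kappa\le14s_\varepsilon(A)$. ∎

### 3.2 Analytic curves

**Corollary 3.1.** *Let $\mathcal C$ be a finite disjoint union of analytic Jordan curves and compact analytic arcs. Let $A_0$ be normal with spectrum in $\mathcal C$. If $A$ has distinct eigenvalues and $\mathrm{rank}(A-A_0)\le\kappa$, then*

$$s_\varepsilon(A)\le C(\kappa+1)\log\Big(2+\frac{N\,\mathrm{cond}(V)}{\varepsilon\,\mathrm{gap}(A)}\Big),$$

*where $C$ depends only on $\mathcal C$.*

*Proof.* The Schwarz function of $\mathcal C$ is analytic near $\mathcal C$ and equals $\bar z$ on it. Represent it by a Cauchy integral. Cut the contour into finitely many pieces, each of diameter less than half its distance from $\mathcal C$. On each piece, expand $1/(\zeta-z)$ in a geometric series about a point of the piece, and keep $n$ terms. We can choose these points outside the spectrum of $A$.

This gives a rational $f$ of degree at most $Cn$ with $|\bar z-f(z)|\le C2^{-n}$ on $\mathcal C$. Hence $\|A_0^*-f(A_0)\|\le C2^{-n}$. By the resolvent identity, $f(A)-f(A_0)$ has rank at most $\kappa\deg f$. So $J_\eta(A)\le C(\kappa+1)n$ whenever $C2^{-n}\le\eta$, and Theorem 3.1 applies. ∎

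## 4 Normal matrices

Theorem 3.1 removes errors that are smaller than the eigenvalue gaps. For normal matrices we can find the cost of removing any error. From now on $A=\mathrm{diag}(\lambda_j)$, which loses nothing by unitary invariance.

### 4.1 The characterization

For a rational function $f$, put

$$z_j=\bar\lambda_j,\qquad w_j=f(\lambda_j),\qquad d_j=|z_j-w_j|.$$

The value $w_j=\infty$ is allowed. The chordal distance with center $\zeta\in\mathbb C$ and scale $h>0$ is

$$\chi_{\zeta,h}(z,w)=\frac{h|z-w|}{\sqrt{h^2+|z-\zeta|^2}\,\sqrt{h^2+|w-\zeta|^2}},$$

extended to $w=\infty$ by continuity.

**Definition 4.1.** Let

$$\Gamma_\varepsilon(f)=\sup_{\zeta,h}\sum_{j=1}^N\min\Big\{1,\frac{\chi_{\zeta,h}(z_j,w_j)}{\varepsilon}\Big\},\qquad I_\varepsilon(A)=\inf_f\{\deg f+\Gamma_\varepsilon(f)\}.$$

A constant $f$ has $\Gamma_\varepsilon(f)\ge1$, so $I_\varepsilon(A)\ge1$.

If $z_j$ or $w_j$ lies within $h$ of $\zeta$, then $\chi_{\zeta,h}(z_j,w_j)\ge\frac14\min\{1,d_j/h\}$. This gives a packing condition of Carleson type. For every closed disc $\Omega$ of radius $h$,

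$$\sum_{j:\ z_j\in\Omega\ \text{or}\ w_j\in\Omega}\min\Big\{1,\frac{d_j}{\varepsilon h}\Big\}\le4\Gamma_\varepsilon(f).\tag{4}$$

**Theorem 4.1.** *For every normal $A$ with distinct eigenvalues,*

$$\frac{1-\varepsilon}{21}\,I_\varepsilon(A)\le s_\varepsilon(A)\le C\,I_\varepsilon(A)\,\log N\,\log\frac N\varepsilon .$$

Both halves of the proof use the fact that, for $f=P/Q$, the matrix in (3) has entries

$$B_{ij}\big(z_iQ(\lambda_j)-P(\lambda_j)\big).\tag{5}$$

### 4.2 Necessity

The lower bound in Theorem 4.1 follows from Lemma 2.2 and the next lemma.

**Lemma 4.1.** *If $\|B-I\|\le\varepsilon$, $P$ and $Q$ are coprime, and (5) has rank $\kappa$, then $\Gamma_\varepsilon(P/Q)\le3\kappa/(1-\varepsilon)$.*

*Proof.* Fix $\zeta$ and $h$. Write $(z_i-\zeta)/h=a_i/a_i'$ and $(w_j-\zeta)/h=b_j/b_j'$, where $(a_i,a_i')$ and $(b_j,b_j')$ are unit vectors. Scaling the rows and columns of (5) gives a matrix of rank $\kappa$,

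$$X_{ij}=B_{ij}(a_ib_j'-a_i'b_j).$$

Write $X=\Delta+Y$, where $\Delta$ is the same expression with $I$ in place of $B$. Then $\Delta$ is diagonal, with entries of modulus $\chi_j=\chi_{\zeta,h}(z_j,w_j)$. With $D_a=\mathrm{diag}(a_i)$ and so on,

$$Y=\begin{bmatrix}D_a&-D_{a'}\end{bmatrix}\begin{bmatrix}B-I&0\\0&B-I\end{bmatrix}\begin{bmatrix}D_{b'}\\D_b\end{bmatrix},$$

so $\|Y\|\le\varepsilon$. By perturbation of singular values, at most $\kappa$ of the $\chi_j$ exceed $\varepsilon$.

Delete the corresponding rows and columns. What remains of $X$ has rank at most $\kappa$ and norm at most $2\varepsilon$, hence trace norm at most $2\varepsilon\kappa$. Its diagonal entries have modulus at least $(1-\varepsilon)\chi_j$. Thus

$$\sum_j\min\{1,\chi_j/\varepsilon\}\le\kappa+\frac{2\kappa}{1-\varepsilon}.\qquad∎$$

### 4.3 Sufficiency

We take $B$ block diagonal, with Cauchy blocks $a_ib_j/(z_i-w_j)$. Each such block contributes one to the rank of (5). The difficulty is that the $d_j$ may range over as many as $N$ different scales.

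For $0<d_j<\infty$, call $\ell(j)=\lfloor\log_2d_j\rfloor$ the *scale* of $j$. Put $R=64N^3/\varepsilon^2$.

**Lemma 4.2.** *Let $\mathcal I$ be a set of indices with $0<d_j<\infty$. Suppose that each $i\in\mathcal I$, of scale $\ell$, satisfies the following conditions.*

*(i) The sum of $2^\ell/|z_i-z_j|$ over the other $j\in\mathcal I$ of scale $\ell$ is at most $\varepsilon/8$.*

*(ii) If $j\in\mathcal I$ has scale greater than $\ell$, then $z_j$ and $w_j$ are at distance at least $Rd_i$ from $z_i$.*

*Then there are $a_i,b_i$ such that $G=\big(a_ib_j/(z_i-w_j)\big)_{i,j\in\mathcal I}$ is well defined and $\|G-I\|\le\varepsilon$.*

*Proof.* We arrange that $G_{ii}=1$ and, for $i\ne j$,

$$|G_{ij}|\le\frac{\varepsilon}{2N}+\begin{cases}4\cdot2^\ell/|z_i-z_j|&\text{if }\ell(i)=\ell(j)=\ell,\\0&\text{otherwise.}\end{cases}\tag{6}$$

By (i), all absolute row and column sums of $G-I$ are then at most $\varepsilon$, which suffices.

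Proceed from the largest scale downward. Let $\mathcal O$ be the set of indices already treated, and let $i$ have the next scale $\ell$. If $\mathcal O$ is empty, put $U_i=V_i=1$. Otherwise put

$$U_i=\sum_{k\in\mathcal O}\frac{|b_k|}{|z_i-w_k|},\qquad V_i=\sum_{j\in\mathcal O}\frac{|a_j|}{|z_i-z_j|}.$$

Set $a_i=(d_iV_i/U_i)^{1/2}$ and $b_i=(z_i-w_i)/a_i$. Then $G_{ii}=1$.

First consider the entries that join $i$ to $\mathcal O$. For $j,k\in\mathcal O$,

$$|a_jb_k|=|G_{jk}|\,|z_j-w_k|\le|G_{jk}|\big(|z_i-z_j|+|z_i-w_k|\big).$$

So (ii) and the induction hypothesis give

$$d_iU_iV_i\le\frac2R\sum_{j,k\in\mathcal O}|G_{jk}|\le\frac{4N}R=\Big(\frac{\varepsilon}{4N}\Big)^2.$$

For $j\in\mathcal O$ we obtain $|G_{ij}|\le a_iU_i\le\varepsilon/(4N)$. Since $|z_j-w_i|\ge|z_j-z_i|/2$, we also obtain $|G_{ji}|\le2|b_i|V_i\le\varepsilon/(2N)$.

Now let $i\ne j$ both have scale $\ell$, and put $D=|z_i-z_j|$. By (i), $D\ge2d_j$, so $|z_i-w_j|\ge D/2$. Comparing the sums term by term and using (ii), both $U_j/U_i$ and $V_i/V_j$ are at most $1+D/(R2^\ell)$. Hence

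$$|G_{ij}|\le\frac2D\Big(d_id_j\frac{V_i}{V_j}\frac{U_j}{U_i}\Big)^{1/2}\le\frac{4\cdot2^\ell}D+\frac4R .$$

This proves (6). ∎

*Proof of the upper bound in Theorem 4.1.* Fix $f$ and write $\Gamma=\Gamma_\varepsilon(f)$. On the indices with $d_j=0$ or $d_j=\infty$, let $B$ be the identity. These indices contribute at most $\deg f$ to the rank of (5). We partition the others into sets satisfying Lemma 4.2.

For distinct $i,j$ of the same scale $\ell$, define the symmetric weight

$$\omega_{ij}=\min\{1,h_0/|z_i-z_j|\},\qquad h_0=8\cdot2^\ell/\varepsilon .$$

Apply (4) to the discs about $z_i$ of radius $2^th_0$, for $0\le t\le\lceil\log_2N\rceil$. The innermost disc and each successive annulus contribute at most $64\Gamma$ to $\sum_j\omega_{ij}$. Each point farther out contributes at most $1/N$. Thus

$$\sum_j\omega_{ij}\le C(1+\Gamma)\log N.\tag{7}$$

Let $L=\lceil\log_2R\rceil+1$, and treat each residue class of scales modulo $L$ separately. Within a residue class, $\ell(j)>\ell(i)$ implies $d_j>Rd_i$. Say that such a $j$ *blocks* $i$ if $z_j$ or $w_j$ lies within $Rd_i$ of $z_i$. By (4) with $h=Rd_i$, at most $4\Gamma$ indices block $i$.

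Color the indices with $\nu$ colors, one scale at a time, starting with the largest. At each scale, forbid to each index the colors of the indices that block it. Among the permitted colorings, choose one that minimizes the total weight of pairs of equal color.

Recoloring a single index $i$ cannot lower this total. So the weight joining $i$ to its own color is at most $(\nu-4\Gamma)^{-1}\sum_j\omega_{ij}$. By (7), this is less than 1 for some $\nu\le C(1+\Gamma)\log N$. None of these weights is then truncated at 1, so each color class satisfies (i). It satisfies (ii) by the rule on blocking.

Lemma 4.2 now gives a block diagonal $B$ with $\|B-I\|\le\varepsilon$ and $\beta(B,A)\le2\deg f+L\nu$. Apply Lemma 2.2 and take the infimum over $f$. ∎

## 5 The worst normal matrices

### 5.1 A bound for every spectrum

**Theorem 5.1.** *Every normal $A$ with distinct eigenvalues satisfies $s_\varepsilon(A)\le C(N/\varepsilon)^{2/3}\log N$.*

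No lower bound on the gaps is assumed. The proof uses a random, holomorphic variant of Shepard's interpolation formula [15], followed by the paving argument for nonnegative matrices from [6].

*Proof.* Since $s_\varepsilon(A)\le N$, we may assume $N\ge3$ and $N\varepsilon^2\ge1$. Put $t=\lceil(N\varepsilon^2)^{1/3}\rceil+1$, so that $2\le t\le N$.

*Step 1: the nodes.* Let $h_j$ be the radius of the smallest closed disc about $\lambda_j$ that contains at least $t$ eigenvalues. Go through these discs in order of increasing radius, and keep each one that is disjoint from those already kept. There are at most $N/t$ kept discs. Call their centers $a_k$ the *nodes*. Then

$$\delta_j:=\min_k|\lambda_j-a_k|\le2h_j.$$

In the rest of the proof, $i$ and $j$ range over the eigenvalues that are not nodes. We claim that

$$\sum_{i,j}\frac{\delta_i\delta_j}{|\lambda_i-\lambda_j|^2+\delta_i^2+\delta_j^2}\le CNt\log N.\tag{8}$$

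By symmetry it suffices to fix $i$ and sum over $\delta_j\ge\delta_i$. Consider the $j$ with $H\le\delta_j<2H$, where $H=2^u\delta_i$ and $u\ge0$ is an integer. For these $j$ we have $h_j\ge H/2$, so a square of side $H/4$ contains fewer than $t$ of them. Their terms are at most $2^{1-u}H^2/(|\lambda_i-\lambda_j|^2+H^2)$.

Sum over dyadic annuli about $\lambda_i$ out to radius $H\sqrt N$. Beyond that radius each term is at most $2^{1-u}/N$. The total is at most $C2^{-u}t\log N$. Summing over $u$ and $i$ proves (8).

*Step 2: the rational function.* Let $\mu=\lceil\log_2N\rceil+1$, and let $g_k,g_k'$ be independent standard complex Gaussians. Define

$$f(\lambda)=\frac{\sum_k(\lambda-a_k)^{-\mu}\big(g_k\bar a_k+g_k'(\lambda-a_k)\big)}{\sum_k(\lambda-a_k)^{-\mu}g_k}.$$

Its degree is at most $\mu N/t$. Almost surely, $f(a_k)=\bar a_k$ and every $w_j$ is finite.

Multiply $z_i-w_j$ by the denominator at $\lambda_j$, and divide by $(\sum_k|\lambda_j-a_k|^{-2\mu})^{1/2}$. The result $\xi_{ij}$ is a centered complex Gaussian with variance

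$$\sigma_{ij}^2=\sum_k\pi_{jk}\big(|\lambda_i-a_k|^2+|\lambda_j-a_k|^2\big),\qquad \pi_{jk}=\frac{|\lambda_j-a_k|^{-2\mu}}{\sum_l|\lambda_j-a_l|^{-2\mu}}.$$

The nodes within $2\delta_j$ of $\lambda_j$ contribute at most $4\delta_j^2$ to $\sum_k\pi_{jk}|\lambda_j-a_k|^2$. Each other node contributes at most $4^{1-\mu}\delta_j^2\le\delta_j^2/N$. Together with the triangle inequality, this gives

$$\sigma_{jj}^2\le10\delta_j^2,\qquad \sigma_{ij}^2\ge\tfrac13\big(|\lambda_i-\lambda_j|^2+\delta_i^2+\delta_j^2\big).\tag{9}$$

*Step 3: a Cauchy matrix.* Put

$$G_{ij}=\Big(\frac{\delta_i}{\delta_j}\Big)^{1/2}\frac{z_j-w_j}{z_i-w_j}=\Big(\frac{\delta_i}{\delta_j}\Big)^{1/2}\frac{\xi_{jj}}{\xi_{ij}}.$$

This is a Cauchy matrix with unit diagonal. For $i\neq j$, split $\xi_{jj}$ into a multiple of $\xi_{ij}$ and an independent part. We get

$$|\xi_{jj}/\xi_{ij}|\le(\sigma_{jj}/\sigma_{ij})(1+\tau_{ij}),$$

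where $\tau_{ij}$ is the modulus of a ratio of independent standard complex Gaussians. Thus $\Pr(\tau_{ij}>u)=1/(1+u^2)$.

With probability at least $3/4$, all $\tau_{ij}$ are at most $2N$. Also $\mathbb E\min\{\tau_{ij}^2,4N^2\}=\log(1+4N^2)$. By (8), (9) and Markov's inequality, there is an outcome for which all $G_{ij}$ are finite and nonzero and

$$\|G-I\|_F\le C\sqrt{Nt}\,\log N .$$

*Step 4: paving.* Let $M_{ij}=|G_{ij}|+|G_{ji}|$ for $i\ne j$, and $M_{jj}=0$. Take a positive vector $y$ with $My=\|M\|y$. Color the indices with $\nu$ colors so as to minimize the sum of $M_{ij}y_iy_j$ over pairs of equal color. By minimality, for each $i$,

$$\sum_{j\ \text{of the color of}\ i}M_{ij}y_j\le\frac{\|M\|}{\nu}\,y_i .$$

By Schur's test, each diagonal block of $G-I$ given by a color has norm at most $\|M\|/\nu\le2\|G-I\|_F/\nu$. This is at most $\varepsilon$ for some $\nu\le C\varepsilon^{-1}\sqrt{Nt}\log N$.

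Let $B$ consist of these blocks of $G$, together with the identity on the nodes. Then $\|B-I\|\le\varepsilon$ and

$$\beta(B,A)\le\mu N/t+\nu\le C(N/\varepsilon)^{2/3}\log N.$$

Lemma 2.2 completes the proof. ∎

### 5.2 The square lattice

**Theorem 5.2.** *Let $N=n^2$, and let $A$ be normal with eigenvalues $a+\mathrm ib$, for integers $1\le a,b\le n$. Then*

$$s_\varepsilon(A)\ge c(1-\varepsilon)\min\{N,(N/\varepsilon)^{2/3}\}.$$

We use the classical fact that the Loewner kernel of a rational function $f=P/Q$,

$$\mathcal L(x,y)=\frac{f(x)-f(y)}{x-y},$$

has rank at most $\deg f$ away from the poles [1]. Indeed, $Q(x)Q(y)\mathcal L(x,y)$ is a polynomial of degree less than $\deg f$ in $x$. With $e(x)=f(x)-\bar x$,

$$\mathcal L(x,y)=\frac{\bar x-\bar y}{x-y}+\frac{e(x)-e(y)}{x-y}.\tag{10}$$

*Proof.* By Theorem 4.1, it suffices to bound $m=\deg f+\Gamma_\varepsilon(f)$ from below for every $f$. Since $m\ge1$, we may assume that $n$ is large. Put $H=\lceil(\varepsilon n)^{1/3}\rceil\le n/4$. Let $\tau<1$ be a small constant and $K$ a large integer constant, both chosen below.

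Call an eigenvalue *bad* if $|e|>\tau H$ there. By (4) with $h=n$, there are at most $4m\max\{1,\varepsilon n/(\tau H)\}$ bad eigenvalues. If this bound exceeds $N/48$, then $m\ge c\min\{N,nH/\varepsilon\}$, which is enough. So assume that at most $N/48$ eigenvalues are bad.

To a lattice point $u$ attach the six points $u+aH$ and $u+\mathrm iH+aH$, with $a\in\{-1,0,1\}$. For at least $N/4$ choices of $u$, all six are eigenvalues. For at least $N/8$ of these choices, none of the six is bad. Among the latter there is a set $\mathcal U$ of at least $N/(8K^2H^2)$ points that are congruent modulo $KH$ in both coordinates.

With $(c_{-1},c_0,c_1)=(1,-2,1)$, form the matrix

$$M_{uu'}=\sum_{a,b}c_ac_b\,\mathcal L(u+aH,\ u'+\mathrm iH+bH),\qquad u,u'\in\mathcal U .$$

Its rank is at most $\deg f$. On the diagonal, the first term of (10) contributes

$$\sum_{a,b}c_ac_b\,\frac{a-b+\mathrm i}{a-b-\mathrm i}=-\frac{24}5,$$

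and the second term contributes $O(\tau)$.

Off the diagonal, the first term gives a fourth difference of a smooth function that is homogeneous of degree zero. It contributes $O(H^4/|u-u'|^4)$. In the second term, take the second difference in $y$ of $e(x)/(x-y)$, and the second difference in $x$ of $e(y)/(x-y)$. This term contributes $O(\tau H^3/|u-u'|^3)$.

The absolute off-diagonal row sums are therefore $O(K^{-3})$. For suitable $\tau$ and $K$, the matrix $M$ is strictly diagonally dominant, hence nonsingular. So

$$m\ge|\mathcal U|\ge cN/H^2\ge c\min\{N,(N/\varepsilon)^{2/3}\}.\qquad∎$$

**Remark 5.1.** Letting $\varepsilon\to0$ shows that GMRES itself needs length of order $N$ on the lattice.

## 6 Hermitian and non-Hermitian forms on an ellipse

The next theorem shows that the logarithm in Corollary 3.1 is needed, and that the corollary fails if $B$ must be Hermitian.

**Theorem 6.1.** *Let $N$ be even, let $\omega=e^{2\pi\mathrm i/N}$, and let $A$ be normal with eigenvalues $\lambda_j=\omega^j+\frac12\omega^{-j}$. Then*

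*1) $c(1-\varepsilon)\log N\le s_\varepsilon(A)\le C\log(N/\varepsilon)$;*

*2) every Hermitian $B$ with $\|B-I\|\le\varepsilon$ has $s(B,A)\ge c(1-\varepsilon)\sqrt N$.*

*Proof.* We may assume that $N$ is large. For any rational $f$, inequality (4) with $h=2$ gives

$$\sum_j\min\{1,|e(\lambda_j)|\}\le8\Gamma_\varepsilon(f).\tag{11}$$

*Proof of 1).* We have $|\lambda_i-\lambda_j|\ge\frac12|\omega^i-\omega^j|$, so the upper bound follows from Corollary 3.1.

For the lower bound, let $m=\deg f+\Gamma_\varepsilon(f)$. Evaluate (10) at $x=\lambda_i$ and $y=\lambda_j$, with $i$ even and $j$ odd. Replace $e$ by $0$ at the at most $8\Gamma_\varepsilon(f)$ eigenvalues where $|e|>1$. The resulting matrix $L$ has rank at most $8m$.

Let $K=\lfloor8m\rfloor+1$. We may assume $K<N/2$, since otherwise $m\ge cN$. The matrix

$$\hat L_{kl}=\frac4{N^2}\sum_{i\ \mathrm{even}}\ \sum_{j\ \mathrm{odd}}L_{ij}\,\omega^{ik+jl},\qquad1\le k,l\le K,$$

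is singular. With $u=\omega^{-i-j}$, the first term of (10) is

$$\frac{1/2-u}{1-u/2}=\frac12-\frac32\sum_{r\ge1}2^{-r}u^r .$$

Its contribution to $\hat L$ is diagonal, with entries $-\frac32\,2^{-k}/(1+2^{-N/2})$. These have modulus at least $2^{-K}$.

Since $\sum_{j\ne i}|\lambda_i-\lambda_j|^{-1}\le CN\log N$, inequality (11) shows that the second term of (10) contributes at most $Cm(\log N)/N$ to each entry. Singularity therefore forces $2^{-K}\le CKm(\log N)/N$. Hence $m\ge c\log N$, and Theorem 4.1 applies.

*Proof of 2).* Let $f=P/Q$ attain (3), with degree $n$ and rank $\kappa$.

Suppose first that $n\le1$. The four vertices of the ellipse have a nonreal cross ratio. A Möbius map preserves this cross ratio, while conjugation does not. By continuity there is an absolute $\tau>0$ with the following property: no $f$ of degree at most one has $|e|<\tau$ at four points, one within $\tau$ of each vertex. Hence $|e|\ge\tau$ at $cN$ or more eigenvalues. By (11) and Lemma 4.1, $\kappa\ge c(1-\varepsilon)N$.

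For $n\ge2$ we use the composition argument of [2, Theorem 4.1], keeping track of ranks. Delete the at most $n$ indices with $Q(\lambda_j)=0$. The remaining principal submatrix of $B$ is invertible. The matrix $X_{ij}=B_{ij}(\bar\lambda_i-w_j)$ has rank at most $\kappa$. Because $B$ is Hermitian, $X^*$ has entries $B_{ij}(\lambda_j-\bar w_i)$.

The kernel $(P(x)-Q(x)f(y))/(y-x)$ is a polynomial of degree less than $n$ in $x$. Multiply $X^*$ entrywise by its values at $(x,y)=(\bar w_i,\lambda_j)$, and subtract $Q(\bar w_i)X_{ij}$. This shows that the matrix

$$\big(P(\bar w_i)-Q(\bar w_i)\bar\lambda_i\big)B_{ij}$$

has rank at most $(n+1)\kappa$. So all but $(n+1)\kappa$ of its row factors vanish.

A vanishing factor makes $\lambda_i$ a fixed point of $\bar f\circ f$, where $\bar f$ has the conjugated coefficients of $f$. This map has degree $n^2$, so it has at most $n^2+1$ fixed points. Thus

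$$N\le n+(n+1)\kappa+n^2+1\le(n+\kappa+1)^2.$$

In both cases Lemma 2.2 gives the result. ∎

## 7 Conclusion

The special role of lines and circles in multiple recursions depends on the symmetry of the form. With a fixed non-Hermitian form close to the Euclidean one, the residuals stay nearly minimal, and rational functions of every degree become useful. For normal matrices with distinct eigenvalues and fixed $\varepsilon$, the shortest recursion is given by $I_\varepsilon(A)$ up to logarithmic factors. It is logarithmic for polynomially separated eigenvalues on an analytic curve, and its worst-case exponent in $N$ is $2/3$.

Several questions remain. We do not know whether the logarithmic factors in Theorems 4.1 and 5.1 can be removed. For nonnormal matrices, the two tolerances in Theorem 3.1 are far apart when the eigenvectors are ill conditioned or the eigenvalues are clustered. Finally, a practical solver would need a cheap construction of $B$ and an analysis of rounding errors, and we have given neither.
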